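# Three-Point Clusters Can Make the Intensity Update as Hard as Learning Parity with Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A hidden Poisson cluster process with at most $k$ points per cluster is observed by a sensor that detects each point with probability at most $\beta$. Singh, Vo, Baddeley and Zuyev derived the posterior intensity for $k=2$, the Gauss-Poisson case, and built a filter on it. We ask how far $k$ can be raised when the model is given as a finite table and accuracy is required only on average over scans drawn from it. If $k\ge3$ and $k\beta\ge C(1-\beta)$, we prove that attaining mean $L^1$ error $M^{1-\delta}$ is as hard as learning parity with noise (LPN). Here $M$ is the expected number of targets, $\delta\in(0,1]$ is fixed, and $C$ is a large constant depending only on the LPN noise rate. The hard priors are specially constructed, but they lie in $\mathbb Z^3$ and have bounded intensity and clusters of bounded diameter. Conversely, if $k\beta<1$, a deterministic recursion attains mean error at most one in quasi-polynomial time for every prior. Both results carry over to the extended-target PHD update.

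**Key words.** PHD filter, Gauss-Poisson process, Poisson cluster process, extended targets, average-case complexity

**AMS subject classifications.** 60G55, 62M30, 60G35, 68Q17

## 1. Introduction

A multi-target filter repeatedly combines a prior for a hidden point process with a scan of unlabelled measurements. Its basic output is the posterior intensity, which gives the expected number of targets in each region. For a Poisson prior this is the update of the Probability Hypothesis Density (PHD) filter [13].

Singh, Vo, Baddeley and Zuyev [17] extended the update to Gauss-Poisson priors, whose points come singly or in pairs. A pair can represent a parent and a spawned target, or one target that returns two measurements. Their formula is a sum over matchings of the scan, which they approximate by expanding in the detection probability $\beta$. They name the bound of two measurements per target as the limitation of their model. Our question is whether it can be removed.

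For larger clusters the formula becomes a sum over partitions [14], which is pruned in practice [7]. Three-dimensional matching is NP-complete [9], but this concerns scans chosen by an adversary. A filter receives scans drawn from its own model, and may fail on improbable ones at little cost. For data drawn from a model, Adomaityte et al. [1] predict a hard phase in planted hypergraph matching by the cavity method. Villani and Yang [19] prove recovery bounds for that problem and conjecture a computational gap. Those models have neither missed detections nor spatial structure, and one might hope that either feature would make a local approximation accurate. We know of no earlier hardness reduction for this update on typical scans.

We prove two results for clusters of at most $k$ points on finite state spaces.

- If $k\ge3$ and $k\beta\ge C(1-\beta)$, and if LPN is hard, then no polynomial-time algorithm improves on the trivial error $M$ by a factor $M^{\delta}$ for all priors (Prop. 4.1). In particular this holds for triples at a fixed detection probability below one. It holds without clutter, for processes of finite range in three dimensions.
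- If $k\beta<1$, a recursion of depth $t$ has mean error at most $6k\theta^{t/2}$ per expected measurement, where $\theta=(k-1)\beta/(1-\beta)<1$ (Prop. 4.5). This holds for every prior, displacement kernel and Poisson clutter intensity.

For $k=2$ and any fixed $\beta<1$, the algorithm of Jerrum and Sinclair [8] gives a polynomial-time update on typical scans (Remark 4.6; see [15] for its use in tracking). So, if LPN is hard, the cluster size in [17] is the largest that is tractable at every $\beta<1$. If LPN has no quasi-polynomial algorithm, our results also locate the limit of quasi-polynomial tractability for every $k\ge3$, up to a constant factor in $k\beta/(1-\beta)$. Our hard priors are designed for the purpose, so we do not settle the conjecture of [19].

The proofs use several earlier ideas. Applebaum, Ishai and Kushilevitz [2] split variables to obtain one-way functions from random linear codes in which each input affects three outputs. We must also withstand errors and disclosures at a constant fraction of the sensor cells. For this we adapt the surface code [5], its three-dimensional form [16], and the encoding of a bit at a corner [12], using the cluster-counting argument of [11]. LPN has been reduced to decoding random quantum codes in [10], without geometric locality. Recursions that delete vertices are used in [3, 18] for matchings in graphs and hypergraphs of bounded degree. Ours needs no bound on degrees or weights, because it contracts on average over the scan.

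Section 2 fixes notation and Section 3 states the problem. Section 4 contains the two bounds, and Section 5 applies them to filtering. The geometric construction is in the Appendix.

## 2. Definitions and Notation

**2.1. Cluster processes.** The state space $\mathcal X$ and the observation space $\mathcal Y$ are finite sets, whose elements we call cells. Configurations are multisets. (Attaching independent uniform marks makes the processes simple and changes nothing below.)

A *$k$-cluster prior* is a finite list of cluster types, each a tuple of at most $k$ points of $\mathcal X$ with a rational rate. Each type occurs an independent Poisson number of times, with mean equal to its rate, and $\mathbf X$ is the superposition. The cases $k=1$ and $k=2$ are the Poisson and Gauss-Poisson priors.

**2.2. Sparse sets.** Write $[m]=\{1,\dots,m\}$. We identify a binary vector with its support and write $|\cdot|$ for its weight. A random set $S$ is *$p$-sparse* if $P(T\subseteq S)\le p^{|T|}$ for every fixed set $T$.

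Suppose that each possible element of a random set $S'$ has a fixed list of at most $a$ witnesses, and belongs to $S'$ only if one of them is in $S$. Suppose also that each witness is on at most $b$ lists. Then, for $p\le1$,

$$S\text{ is }p\text{-sparse}\ \Longrightarrow\ S'\text{ is }ap^{1/b}\text{-sparse}.\tag{2.1}$$

Indeed, there are at most $a^{|T|}$ ways to choose a witness for each element of $T$, and each choice involves at least $|T|/b$ distinct witnesses.

**2.3. Learning parity with noise.** Fix a rational $\eta\in(0,1/2)$. Let $A$ be a uniform binary matrix with $n$ columns and $O(n)$ rows. The problem $\mathrm{LPN}_\eta$ is to distinguish $(A,As+e)$ from $(A,b)$, where $s$ and $b$ are uniform and $e$ has independent Bernoulli$(\eta)$ entries. A randomised algorithm *solves* it if its acceptance probabilities in the two cases differ by a positive constant for all large $n$. Hardness of this problem is a standard assumption [4], and the known algorithms take time exponential in $n$.

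We write $\mathcal C_A$ for the column space of $A$ over $\mathbb F_2$.

## 3. Problem Statement

**3.1. Observation process model.** We use the sensor of [17]. Independently for each point $x$ of $\mathbf X$, a measurement $y$ is produced with probability $l(y|x)$. No measurement is produced with probability $1-p_D(x)$, where $p_D(x)=\sum_y l(y|x)$. Independent Poisson clutter of intensity $v_{\mathbf K}$ is added, and the result is the scan $\mathbf Y$.

A *$(k,\beta)$-model* $\mathfrak M$ consists of a $k$-cluster prior and such a sensor, with rational entries and $p_D\le\beta$. The parameters $k$ and $\beta$ are fixed. Put $M=E|\mathbf X|$. The size $\|\mathfrak M\|$ is the length of the model's description plus $M+E|\mathbf Y|$.

The model is *$R$-local* if the following hold.

- $\mathcal Y\subset\mathbb Z^3$ and $\mathcal X\subseteq\mathcal Y\times\{0,1\}$. The second coordinate is an unobserved mark, such as a target class.
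- A point $(y,j)$ is detected with probability exactly $\beta$, and is then reported at $y$. There is no clutter.
- Cluster diameters and the prior intensity of each cell are at most $R$.

**3.2. Update algorithms.** An update algorithm, possibly randomised, receives $\mathfrak M$ and a scan $\mathbf y$. It returns an approximation $\widehat V$ to the posterior intensity $V_{\mathbf X|\mathbf y}$. Its *error* is

$$E\sum_{x\in\mathcal X}\bigl|\widehat V(x)-V_{\mathbf X|\mathbf Y}(x)\bigr|,$$

where $\mathbf Y$ is drawn from $\mathfrak M$. The output $\widehat V=0$ has error $M$. Running time is measured in terms of $\|\mathfrak M\|+|\mathbf y|$. *Quasi-polynomial* means the exponential of a fixed power of the logarithm.

## 4. Complexity of the Update

### 4.1. A lower bound for clusters of three or more points

**Proposition 4.1.** *For each rational $\eta\in(0,1/2)$ there is a constant $C_\eta$ with the following property. Let $k\ge3$ and let $\beta\in(0,1]$ be rational, with*

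$$k\beta\ge C_\eta(1-\beta).$$

*Then there is $R$ such that the following holds for every $\delta\in(0,1]$. If a polynomial-time update algorithm has error at most $M^{1-\delta}$ on all $R$-local $(k,\beta)$-models, then $\mathrm{LPN}_\eta$ is solvable in polynomial time. The same holds with quasi-polynomial time in both places.*

We first outline the proof. The numbers of points in the cells, taken modulo 2, are linear functions of the parities of the cluster counts. We arrange that these functions encode a noisy codeword.

There are two obstacles. A missed detection can falsify a parity. Also, a count reveals more than its parity: a cell with no points shows that every cluster type meeting it is absent. Raising the rates reduces the second effect but increases the first. The next lemma, proved in the Appendix, gives a linear system that tolerates both at a constant fraction of the cells.

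**Lemma 4.2.** *There is a function $\psi$, with $\psi(p)\to0$ as $p\to0$, for which the following holds. Given $2\le n\le m$, one can construct in polynomial time sets $\mathcal Y\subset\mathbb Z^3$ and $\mathcal T$, distinct cells $o_1,\dots,o_m\in\mathcal Y$, and, for any $A\in\mathbb F_2^{m\times n}$, a matrix $H_A\in\mathbb F_2^{\mathcal Y\times\mathcal T}$. For $e\in\mathbb F_2^m$, let $\iota(e)$ equal $e_i$ at $o_i$ and zero elsewhere.*

*(i) Let $H_*$ be the matrix obtained when all entries of $A$ are one. Then $H_A\le H_*$ entrywise. Each row of $H_*$ has at most five ones. Each column has at most three, in a set of cells whose diameter is bounded by an absolute constant.*

*(ii) There is a polynomial-time map from sets $S\subseteq\mathcal T$ to sets $J_0(S)\subseteq[m]$, not depending on $A$, with the following property. If $c\in\mathcal C_A$ vanishes on $J_0(S)$, then $\iota(c)=H_Ax$ for some $x$ vanishing on $S$. If $S$ is $p$-sparse, then $E|J_0(S)|\le\psi(p)m$.*

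*(iii) For each $A$ there is a map $\Gamma_A:\mathbb F_2^{\mathcal Y}\to\mathbb F_2^m$ such that, for any jointly distributed $x,e,\xi$ with $\xi$ $p$-sparse,*

$$E\,\operatorname{dist}\bigl(\Gamma_A(H_Ax+\iota(e)+\xi)+e,\ \mathcal C_A\bigr)\le\psi(p)m,$$

*where $\operatorname{dist}$ is Hamming distance.*

**The hard models.** Choose a positive integer $\lambda$ with $\eta':=(1-\exp(-2\lambda))/2>\eta$. Let $\Lambda$ be a large integer, fixed below, and put $r=\lfloor k/3\rfloor$. The model $\mathfrak M_A$ has the local sensor of Section 3.1 and three kinds of cluster type.

| Index | Points of the cluster | Rate | Number of occurrences |
|---|---|---|---|
| $\tau\in\mathcal T$ | $r$ points at $(f,0)$ for each $f$ with $(H_A)_{f\tau}=1$ | $\Lambda$ | $P_\tau$ |
| $f\in\mathcal Y$ | $2r$ points at $(f,0)$ | $\Lambda$ | $Q_f$ |
| $i\in[m]$ | $r$ points at $(o_i,1)$ | $\lambda$ | $U_i$ |

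This is an $R$-local $(k,\beta)$-model, with $R$ independent of $m,n,A$. Write $U_f=U_i$ if $f=o_i$, and $U_f=0$ for other cells. Cell $f$ contains $rN_f$ points, where

$$N_f=\sum_\tau(H_A)_{f\tau}P_\tau+2Q_f+U_f,\qquad EN_f\le7\Lambda+\lambda.$$

Given all the cluster counts, the numbers $Y_f$ of measurements in the cells are independent Binomial$(rN_f,\beta)$ variables.

Put $x_\tau=P_\tau\bmod2$ and $e_i=U_i\bmod2$. The $e_i$ are independent Bernoulli$(\eta')$ variables, and $N\equiv H_Ax+\iota(e)\pmod 2$.

We first show that $N$ can be simulated when $e$ is known only up to a suitable codeword.

**Lemma 4.3.** *For every $p\in(0,1)$ there is $\Lambda$, depending only on $p$ and $\lambda$, such that the following holds. Without reference to $A$, one can draw data $\omega$ that determine a set $J\subseteq[m]$ with $E|J|\le(\psi(4p^{1/5})+p)m$. There is a randomised procedure $\operatorname{Sim}(A,\omega,b)$, for $b\in\mathbb F_2^m$, with two properties.*

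*(a) If $e$ has independent Bernoulli$(\eta')$ entries and is independent of $\omega$, then $(e,\operatorname{Sim}(A,\omega,e))$ has the law of $(e,N)$ in $\mathfrak M_A$.*

*(b) Fix $A,\omega,b$. If $c\in\mathcal C_A$ vanishes on $J$, then $\operatorname{Sim}(A,\omega,b+c)$ and $\operatorname{Sim}(A,\omega,b)$ have the same law.*

*Both stages take polynomial time, given samples from finitely many fixed distributions.*

*Proof.* The total variation distance between Poisson$(\Lambda)$ and its shift by one tends to zero as $\Lambda\to\infty$. We use this twice.

First write $P_\tau=2G_\tau+x_\tau$. For large $\Lambda$, the law of $(G_\tau,x_\tau)$ is a mixture of a *regular* law, of weight $1-p$, and a residual law, where under the regular law $x_\tau$ is a fair bit independent of $G_\tau$. To obtain this, give $G_\tau=g$ regular probability proportional to the smaller of the Poisson masses at $2g$ and $2g+1$.

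Next let $z_f=\sum_\tau(H_A)_{f\tau}x_\tau\in\{0,\dots,5\}$, and put $W_f=Q_f+\lfloor(z_f+U_f)/2\rfloor$. Then

$$N_f=2\sum_\tau(H_A)_{f\tau}G_\tau+2W_f+\bigl((H_Ax+\iota(e))_f\bmod2\bigr).\tag{4.1}$$

Given $(G,x,e)$, the $W_f$ are independent. The law of $W_f$ is determined by $z_f$, by whether $f$ is some $o_i$, and in that case by $e_i$. There are at most 18 such laws. Each is Poisson$(\Lambda)$ shifted by an independent variable whose law does not involve $\Lambda$. For large $\Lambda$ they therefore share a common component $\nu$ of weight $1-p$.

Flag each column and each cell independently with probability $p$. A flag means that the residual law is used. Let $S$ contain the flagged columns and all columns of $H_*$ that meet a flagged cell. By (2.1), $S$ is $4p^{1/5}$-sparse. Let $\omega$ consist of the flags, all the $G_\tau$, and the $x_\tau$ with $\tau\in S$. Put

$$J=J_0(S)\cup\{i:o_i\text{ is flagged}\}.$$

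The procedure Sim draws the remaining $x_\tau$ as independent fair bits. It draws $W_f$ from $\nu$ at unflagged cells and from the appropriate residual law at flagged cells. It returns (4.1), using $b$ in place of $e$ throughout. This gives (a).

The laws used for the $W_f$ depend only on $A$, $\omega$ and the entries of $b$ in $J$, so adding $c$ does not change them. By Lemma 4.2(ii), $\iota(c)=H_Ax'$ with $x'$ vanishing on $S$. Adding $c$ to $b$ therefore has the same effect on (4.1) as adding $x'$ to the fair bits, which preserves their law. This gives (b). □

Next we show that, with unlimited computation, the scan determines most of $e$. Define $\gamma>0$ by $\eta'+4\gamma=1/2$, and put $\kappa=\lceil\gamma^{-2}\rceil$.

**Lemma 4.4.** *Let $m=\kappa n$, let $A$ be uniform, and let $I$ be independent and uniform on $[m]$. Suppose that*

$$\varepsilon:=4(7\Lambda+\lambda)\frac{1-\beta}{r\beta}\le\varepsilon_0,\qquad 0<\varepsilon_0<1.$$

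*Then there is an estimate $\hat e=\hat e(A,\mathbf Y)\in\mathbb F_2^m$ such that, as $n\to\infty$,*

$$P(\hat e_I\ne e_I)\le(1+\gamma^{-1})\,\psi(\varepsilon_0^{1/11})+o(1).$$

*Proof.* Let $\widehat N_f$ be the integer nearest to $Y_f/(r\beta)$. Chebyshev's inequality, applied given $N_f$, shows that $P(\widehat N_f\ne N_f)\le\varepsilon$.

Fix $A$. Each cell shares a column with at most ten others. Any set $T$ of cells therefore contains at least $|T|/11$ cells, no two of which share a column. The pairs $(N_f,Y_f)$ at these cells are independent. Hence $\xi=(\widehat N-N)\bmod2$ is $\varepsilon_0^{1/11}$-sparse.

By Lemma 4.2(iii), $\Gamma_A(\widehat N\bmod2)\in e+e'+\mathcal C_A$ for some $e'$ with $E|e'|\le\psi(\varepsilon_0^{1/11})m$. Let $\hat e$ be a lightest vector in this coset. Write $\hat e=e+e'+c$ with $c\in\mathcal C_A$. If $|e|\le(\eta'+\gamma)m$ and $|e'|\le\gamma m$, then

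$$|e+c|\le|\hat e|+|e'|\le|e|+2|e'|\le(1/2-\gamma)m.$$

For $s\ne0$ the vector $e+As$ is uniform. By Hoeffding's inequality, the probability that $|e+As|\le(1/2-\gamma)m$ for some $s\neq0$ is at most $2^n\exp(-2\gamma^2m)=o(1)$. Thus $\hat e=e+e'$ except with probability at most $E|e'|/(\gamma m)+o(1)$. □

*Proof of Proposition 4.1.*

*Step 1: reduction to error one.* Let $M_A\ge1$ be the expected number of targets in $\mathfrak M_A$. Form a model from $t$ disjoint translates of $\mathfrak M_A$, where $t\ge M_A^{1/\delta}$ is polynomially bounded. Put a given scan in a uniformly chosen translate, and fill the others with independent simulated scans. The posterior factorises over the translates. The assumed algorithm therefore has error at most $(tM_A)^{1-\delta}/t\le1$ on the chosen one. So we may assume that it has error at most one on every $\mathfrak M_A$.

*Step 2: the test.* Let $n$ be even and $m=\kappa n$. We receive an LPN instance $(A',b')$, where $A'$ has $m$ rows and $n/2$ columns. Define $\zeta\in(0,1/2)$ by $\eta+\zeta-2\eta\zeta=\eta'$. Let $K$ be a constant, fixed below.

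1. Draw $\omega$ and $J$ as in Lemma 4.3. If $|J|>n/2$, replace $J$ by $[m]$. This preserves property (b) and multiplies $E|J|$ by at most $2\kappa$.
2. Draw the rows $A_i\in\mathbb F_2^n$, $i\in J$, uniformly. If $J\ne[m]$, compute from them an invertible $n\times n$ matrix $F$ whose first $n/2$ columns they annihilate. For $i\notin J$ put $A_i=(A'_i,A''_i)F^{-1}$, with fresh uniform $A_i''$.
3. For $i\in J$ draw $b_i$ from Bernoulli$(\eta')$. For $i\notin J$ put $b_i=b_i'+e_i^+$, with fresh Bernoulli$(\zeta)$ bits $e_i^+$.
4. Compute $N=\operatorname{Sim}(A,\omega,b)$, draw the $Y_f$ given $N$, and run the update algorithm on $(\mathfrak M_A,\mathbf Y)$. Let $\hat v_i$ be $\widehat V(o_i,1)/r$, clipped to $[0,K]$.
5. Accept with probability $(1+T/K)/2$, where
$$T=\frac1m\sum_{i\notin J}\hat v_i\,(e_i^+-\zeta).$$

If $b'$ is uniform, then the bits $e_i^+$ are independent of $(A,\omega,b)$. In that case $ET=0$.

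*Step 3: the law of the simulated scan.* Now let $b'=A's'+e^0$. Put $c=AF(s',0)$, or $c=0$ if $J=[m]$. This codeword vanishes on $J$ and agrees with $A's'$ elsewhere. Hence $b=c+e$, where $e_i=b_i$ on $J$ and $e_i=e_i^0+e_i^+$ elsewhere.

The variables $A,\omega,e$ are independent, $A$ is uniform, and $e$ has independent Bernoulli$(\eta')$ entries. By Lemma 4.3(b), given all variables drawn before item 4, $N$ has the law of $\operatorname{Sim}(A,\omega,e)$. This has two consequences. First, by Lemma 4.3(a), $(A,e,\mathbf Y)$ has the law considered in Lemma 4.4. Second, given $(\omega,e)$, the bits $e^+_i$ are independent of $\hat v$.

For $i\notin J$, regression of the bit $e_i^+$ on the bit $e_i$ gives

$$E[e_i^+-\zeta\mid\omega,e]=\alpha(e_i-\eta'),\qquad\alpha=\frac{\zeta(1-\zeta)(1-2\eta)}{\eta'(1-\eta')}>0.$$

Therefore

$$ET/\alpha\ge E[\hat v_I(e_I-\eta')]-K\,E|J|/m.\tag{4.2}$$

*Step 4: the advantage.* The first term on the right of (4.2) can be evaluated in $\mathfrak M_A$. Let

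$$v_i=V_{\mathbf X|\mathbf Y}(o_i,1)/r=E[U_i\mid A,\mathbf Y],\qquad\sigma^2=EU_i^2=\lambda+\lambda^2.$$

Step 1 and the inequality $(v-K)^+\le v^2/K$ give $E|\hat v_I-v_I|\le1/m+\sigma^2/K$. Since $\hat e$ is a function of $(A,\mathbf Y)$,

$$\bigl|E[(v_I-U_I)(e_I-\eta')]\bigr|=\bigl|E[(v_I-U_I)(e_I-\hat e_I)]\bigr|\le\sigma P(\hat e_I\ne e_I)^{1/2}.$$

Also $E[U_Ie_I]=\lambda(1-\eta')$, so $E[U_I(e_I-\eta')]=\lambda\exp(-2\lambda)=:c_0$. Combining these with (4.2),

$$ET/\alpha\ \ge\ c_0-\frac{\sigma^2}K-K\frac{E|J|}m-\sigma P(\hat e_I\ne e_I)^{1/2}-\frac1m.$$

Choose $K$ so that the first subtracted term is at most $c_0/5$. Then choose $p$ in Lemma 4.3 so that the second is at most $c_0/5$. This fixes $\Lambda$. Since $r\ge k/5$, Lemma 4.4 applies with $\varepsilon_0=20(7\Lambda+\lambda)/C_\eta$. Choose $C_\eta$ so that the third term is at most $c_0/5$ for large $n$. All these choices depend only on $\eta$. For large $n$, the acceptance probabilities in the two cases differ by at least $\alpha c_0/(10K)$.

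The fixed distributions used above have efficiently computable masses and exponential tails. They can be truncated and sampled in polynomial time, with total error $o(1)$. The test then makes one call to the assumed algorithm, on an input of polynomial size. □

### 4.2. An upper bound when $k\beta<1$

Here the idea is to express the association probabilities of a scan through those of the same scan with one measurement removed. Summing over the position of the removed measurement then contracts the error.

Let $\beta<1$ and put $\theta=(k-1)\beta/(1-\beta)$. Note that $\theta<1$ exactly when $k\beta<1$.

A *block* is a clutter point or the non-empty set of measurements produced by one cluster. For $j\ge1$ define

$$w(y_1,\dots,y_j)=\mathbb I_{\{j=1\}}v_{\mathbf K}(y_1)+\sum_{\mathbf x}\operatorname{rate}(\mathbf x)\sum_{\pi}\ \prod_{i=1}^jl(y_i|x_{\pi(i)})\prod_{a\notin\operatorname{im}\pi}(1-p_D(x_a)).$$

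Here $\mathbf x$ runs over the cluster types and $\pi$ over the injections $[j]\to[|\mathbf x|]$. Since $p_D/(1-p_D)\le\beta/(1-\beta)$, and $\pi$ leaves at most $k-1$ points unused,

$$\sum_{y\in\mathcal Y}w(y_1,\dots,y_j,y)\le\theta\,w(y_1,\dots,y_j),\qquad j\ge1.\tag{4.3}$$

By (4.3), cells with $w(y)=0$ never receive a measurement. We discard them.

Label the measurements of the scan. For a set $B$ of measurements, write $w(B)$ for the value of $w$ at their positions. For a set $S$ of measurements put

$$Z(S)=\sum_{\mathcal P}\prod_{B\in\mathcal P}w(B),\qquad p_S(B)=\frac{w(B)Z(S\setminus B)}{Z(S)},$$

where $\mathcal P$ runs over the partitions of $S$. Always $Z(S)>0$.

By the marking theorem, the blocks form a Poisson process. Those of size $j$, listed in random order, have intensity $w/j!$ on $\mathcal Y^j$. A randomly ordered scan therefore has probability proportional to $Z(\mathbf y)/|\mathbf y|!$, and $p_{\mathbf y}(B)$ is the posterior probability that $B$ is a block. As in [14, 17],

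$$V_{\mathbf X|\mathbf y}=V_\emptyset+\sum_{B\ne\emptyset}p_{\mathbf y}(B)V_B.\tag{4.4}$$

Here $V_\emptyset$ is the intensity of the points in wholly undetected clusters. The measure $V_B$ is the mean measure of the hidden cluster behind a block $B$, counting clutter as empty. It has mass at most $k$. Both are computable in polynomial time by Bayes' rule for a single cluster.

Set $w(\emptyset)=p_S(\emptyset)=1$. Let $\rho(v,B)=w(B\cup v)/w(B)$, with $0/0=0$. By (4.3), the numerator vanishes whenever the denominator does. For $v\in S$ and $B\subseteq S\setminus v$,

$$\rho(v,B)\,p_{S\setminus v}(B)=\frac{Z(S)}{Z(S\setminus v)}\,p_S(B\cup v).\tag{4.5}$$

The numbers $p_S(B\cup v)$ sum to one over such $B$, so they are obtained by normalising the left side. We iterate this relation. Put $q_S^t(\emptyset)=1$ for all $t$, and define

$$q_S^0(B)=\frac{w(B)}{Z(B)},\qquad q_{S,v}^{t+1}(B\cup v)=\frac{\rho(v,B)\,q^t_{S\setminus v}(B)}{\sum_{B'\subseteq S\setminus v}\rho(v,B')\,q^t_{S\setminus v}(B')},$$

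$$q_S^{t+1}(B)=\frac1{|B|}\sum_{v\in B}q_{S,v}^{t+1}(B)\qquad(B\ne\emptyset).$$

By induction, $q_S^t(B)>0$ exactly when $w(B)>0$.

**Proposition 4.5.** *Let $k\beta<1$ and $t\ge1$. Replace $p_{\mathbf y}$ by $q^t_{\mathbf y}$ in (4.4). On every $(k,\beta)$-model, the resulting algorithm has error at most*

$$6k\,\theta^{t/2}E|\mathbf Y|$$

*and takes time $(\|\mathfrak M\|+|\mathbf y|)^{O(t)}$. Thus any fixed positive error per expected measurement is attainable in polynomial time, and total error at most one is attainable in quasi-polynomial time.*

*Proof.* Let $\operatorname{kl}(a,b)=a\log(a/b)-a+b$, with $\operatorname{kl}(0,0)=0$. This function is non-negative, convex and homogeneous of degree one. Put

$$D_t(S)=\sum_{\emptyset\ne B\subseteq S}\operatorname{kl}(p_S(B),q_S^t(B)),\qquad\Delta_t(S,v)=\sum_{v\in B\subseteq S}\operatorname{kl}(p_S(B),q_{S,v}^t(B)).$$

The second quantity is the Kullback-Leibler divergence between two probability distributions. By convexity, $D_t(S)\le\sum_v\Delta_t(S,v)$ for $t\ge1$.

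For non-negative vectors $(a_i)$ and $(b_i)$ with the same support and positive sums $a$ and $b$,

$$\sum_i\operatorname{kl}(a_i,b_i)=a\sum_i\operatorname{kl}(a_i/a,b_i/b)+\operatorname{kl}(a,b).$$

Applying this to (4.5) and its approximation gives

$$\Delta_{t+1}(S,v)\le\frac{Z(S\setminus v)}{Z(S)}\sum_{\emptyset\ne B\subseteq S\setminus v}\rho(v,B)\operatorname{kl}\bigl(p_{S\setminus v}(B),q^t_{S\setminus v}(B)\bigr).\tag{4.6}$$

The empty set contributes nothing, because $p(\emptyset)=q^t(\emptyset)$.

Let $y_v$ be the position of measurement $v$. For non-negative $\varphi$, the formula for the law of the scan gives

$$E\sum_{v\in\mathbf Y}\frac{Z(\mathbf Y\setminus v)}{Z(\mathbf Y)}\varphi(y_v,\mathbf Y\setminus v)=E\sum_{y\in\mathcal Y}\varphi(y,\mathbf Y).$$

By (4.3), $\sum_y\rho(y,B)\le\theta$ for $B\ne\emptyset$. Summing (4.6) over $v$ and taking expectations therefore yields

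$$ED_{t+1}(\mathbf Y)\le E\sum_v\Delta_{t+1}(\mathbf Y,v)\le\theta\,ED_t(\mathbf Y).\tag{4.7}$$

It remains to bound $ED_0$. Since $Z(S)\ge Z(B)Z(S\setminus B)$, we have $p_S\le q_S^0$. Hence $D_0(S)\le\sum_{B\ne\emptyset}w(B)/Z(B)$.

The factorial moment density of $\mathbf Y$ at a tuple $B$ is the partition sum $Z(B)$ with $w$ replaced by

$$\bar w(B')=\sum_{i\ge0}\frac1{i!}\sum_{\mathbf y'\in\mathcal Y^i}w(B',\mathbf y')\le\exp(\theta)\,w(B').$$

It is therefore at most $\exp(|B|)Z(B)$. Using (4.3) again,

$$ED_0(\mathbf Y)\le\sum_{j\ge1}\frac{\exp(j)\,\theta^{j-1}}{j!}\sum_yw(y)\le15\,E|\mathbf Y|.$$

Pinsker's inequality, the Cauchy-Schwarz inequality and (4.7) now give

$$E\sum_B|q^t_{\mathbf Y}(B)-p_{\mathbf Y}(B)|\le E\sum_v\sqrt{2\Delta_t(\mathbf Y,v)}\le\sqrt{30\,\theta^t}\;E|\mathbf Y|.\tag{4.8}$$

Each $V_B$ has mass at most $k$, which proves the error bound.

The recursion visits only sets obtained by removing at most $t$ measurements, and only blocks of size at most $k$. In exact rational arithmetic, the lengths of the numbers grow by at most a polynomial factor per level. This proves the time bound. For error at most one, take $t=O(\log\|\mathfrak M\|)$. □

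**Remark 4.6.** For $k=2$, any fixed $\beta<1$ is tractable. Jerrum and Sinclair [8] give a randomised algorithm that approximates a sum over weighted matchings to relative error $\epsilon$. Its time is polynomial in the size of the graph, $1/\epsilon$ and the largest edge weight. Here the edge weights are $w(y,y')/(w(y)w(y'))\le\theta/w(y')$. The scan meets a cell with $w(y)<a$ with probability at most $(1+\theta)|\mathcal Y|a$. Take $a$ and $\epsilon$ to be sufficiently small inverse polynomials, and output zero on that event. Then (4.4) is evaluated with error at most one in polynomial time.

## 5. Application to Filtering

**5.1. Spawning and multiple returns.** In the dynamics of [17], only unaccompanied targets spawn, so clusters never exceed two points. A filter that accepts arbitrary three-point cluster priors must solve the static problem of Section 3 at its first update. Proposition 4.1 therefore applies to it, whether it propagates moments, particles or association hypotheses.

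**5.2. Extended targets.** In the model of [6, 14] the hidden process is Poisson, with intensity $V$. A target at $x$ produces a Poisson process of measurements with intensity $g(\cdot|x)$ and total mean $g(x)$. Poisson clutter is added. The posterior intensity is the extended-target PHD update of [14]. We again take finite spaces, and define size and error as in Section 3.

**Corollary 5.1.** *Fix a rational $\mu>0$ and consider the extended-target models with $g(x)\le\mu$ for all $x$.*

*(a) If $\mu$ exceeds a constant depending only on $\eta$, then a polynomial-time algorithm with error at most $M^{1-\delta}$ on all these models, for some $\delta\in(0,1]$, solves $\mathrm{LPN}_\eta$ in polynomial time. The same holds for quasi-polynomial time.*

*(b) If $\mu<1$, error at most one is attainable with quasi-polynomially many real operations.*

*Proof.* (a) Take the cluster types of $\mathfrak M_A$, with $r=1$, as the target states, and their rates as $V$. For each point of its type, a target emits an independent Poisson$(\mu/3)$ number of measurements in that point's cell. Given the target counts, the $Y_f$ are independent Poisson$(\mu N_f/3)$ variables. Rounding $3Y_f/\mu$ recovers $N_f$ except with probability at most $12(7\Lambda+\lambda)/\mu$. Use this bound for $\varepsilon$ in Lemma 4.4. The posterior intensity at the state indexed by $i\in[m]$ is $E[U_i\mid A,\mathbf Y]$, and the rest of the proof of Proposition 4.1 is unchanged.

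(b) Now $w(y_1,\dots,y_j)=\sum_xV(x)\exp(-g(x))\prod_ig(y_i|x)$, plus clutter when $j=1$. So (4.3) holds with $\theta=\mu$, and each $V_B$ has mass at most one.

Run the recursion with $w$ set to zero on blocks of size greater than $k_0\ge1$. This preserves (4.3). It amounts to conditioning on the event $\mathcal E$ that no such block occurs, and $P(\mathcal E^c)\le M/(k_0+1)!$. Bound (4.8) holds in the conditioned model.

The true, conditioned and computed block probabilities each sum to at most $|\mathbf y|$. The first two differ in total by at most $2|\mathbf y|P(\mathcal E^c\mid\mathbf y)$. The error in the original model is therefore at most

$$6\mu^{t/2}E|\mathbf Y|+4E\bigl[|\mathbf Y|\,\mathbb I_{\mathcal E^c}\bigr].$$

By the Cauchy-Schwarz inequality, this is at most one for suitable $t,k_0=O(\log\|\mathfrak M\|)$. □

## 6. Conclusion

If LPN is hard, the restriction to pairs in [17] cannot be lifted while keeping a general polynomial-time accuracy guarantee at every detection probability. The obstruction persists on typical scans, with a constant rate of missed detections, and with finite-range clusters in three dimensions. For $k\beta<1$, a quasi-polynomial update exists for every prior.

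The constant $C_\eta$ produced by the proof is very large, and we do not determine the exact threshold. We also leave open whether Proposition 4.1 holds in the plane, and whether error one is attainable in polynomial time throughout the range $k\beta<1$.

## Appendix A. Proof of Lemma 4.2

All linear algebra is over $\mathbb F_2$. Put $L=m$. The probability estimates below are for small $p$; for other $p$ take $\psi(p)=1$.

**Step 1: a sparse system for $\mathcal C_A$.** Let $\mathcal G$ be the set of variables $s_{j,t}$ ($j\in[n]$, $t\in[mL]$) and $z_{i,t}$ ($i\in[m]$, $t\in[nL]$). Let $\mathcal U$ index the following linear forms:

- $s_{j,t-1}+s_{j,t}$, for $2\le t\le mL$;
- $z_{i,t-1}+z_{i,t}$, for $t\in[nL]$, where $z_{i,0}=0$, with the term $A_{ij}s_{j,iL}$ added when $t=jL$;
- $z_{i,nL}$, which we call *port* $i$.

They define a matrix $D:\mathbb F_2^{\mathcal G}\to\mathbb F_2^{\mathcal U}$ with at most three ones in each row and column. Identify $\mathbb F_2^m$ with the vectors supported on the ports.

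The forms of the first two kinds all vanish exactly when $s_{j,t}=s_j$ is independent of $t$ and the $z_{i,t}$ are the partial sums of $(As)_i$. Hence

$$\operatorname{im}D\cap\mathbb F_2^m=\mathcal C_A.\tag{A.1}$$

**Step 2: product with a grid.** Take the square grid on $[0,L]^2$, with coordinates $(a,b)$. Discard the vertices and vertical edges on the sides $a=0$ and $a=L$. Let $\partial$ be the usual boundary modulo 2, with discarded elements omitted.

Write $h(a,b)$ for the edge from $(a,b)$ to $(a+1,b)$. Let $h_b=\sum_ah(a,b)$, and let $q$ be the sum of all the squares. Then $\partial h_b=0$ and $\partial q=h_0+h_L$.

For $g\in\mathcal G$ and $u\in\mathcal U$, form the following pairs.

| Name | Pairs |
|---|---|
| cubes | $(g,\text{square})$ |
| faces | $(g,\text{edge})$ and $(u,\text{square})$ |
| links | $(g,\text{vertex})$ and $(u,\text{edge})$ |
| nodes | $(u,\text{vertex})$ |

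Extend the pair notation bilinearly, and set

$$\partial(g,\sigma)=(Dg,\sigma)+(g,\partial\sigma),\qquad\partial(u,\sigma)=(u,\partial\sigma).$$

Then $\partial^2=0$.

Now *delete* every pair $(i,\sigma)$ in which $i$ is a port and all corners of $\sigma$ satisfy $b<a$. The boundary of a deleted pair consists of deleted pairs. So if $d$ is $\partial$ with the deleted pairs omitted, then $d^2=0$. From now on, faces, links and nodes are undeleted unless we say otherwise. There are $O(m^5)$ of them.

Put $o_i=(i,h(0,0))$. It is the only surviving link of $(i,h_0)$, and $do_i=0$.

**Step 3: the matrix $H_A$, and part (i).** For a face $\phi$, let $f_1,\dots,f_w$ be the links in $d\phi$ when all entries of $A$ are one. Here $w\le5$. For any $A$, the links in $d\phi$ are among these.

Following [2], introduce auxiliary cells $\phi_1,\dots,\phi_{w-1}$ and columns $(\phi,1),\dots,(\phi,w)$. Column $(\phi,j)$ has ones at $\phi_{j-1}$ and $\phi_j$, where these exist. It also has a one at $f_j$ if $f_j$ occurs in $d\phi$ for the actual $A$.

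Let $\mathcal Y$ consist of the links and the auxiliary cells, and let $\mathcal T$ be the set of columns. A link lies in at most five faces, so the bounds on row and column weights follow. Also $H_A\le H_*$.

To embed $\mathcal Y$, place $s_{j,t}$ at $(t,jL)$ and $z_{i,t}$ at $(iL,t)$ in the plane. Place each form at its variable $s_{j,t}$, $z_{i,t}$ or $z_{i,nL}$, respectively. A form is then within distance one of all its variables.

If a variable or form $v$ is at $(p_1,p_2)$, and $\sigma$ has lower left corner $(a,b)$, place $(v,\sigma)$ at

$$(p_1+a,\ p_2+a,\ b)\in\mathbb Z^3.$$

Place auxiliary cells with their face. The cells of any column are then within a bounded distance of each other.

One of $p_1,p_2$ is a multiple of $L$, and $0\le a\le L$. The image point therefore determines $a$, and hence the pair, up to boundedly many choices. After a dilation by a constant factor, the cells can be moved to distinct nearby lattice points. This proves (i).

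**Step 4: part (ii).** Given $S\subseteq\mathcal T$, call a face *bad* if one of its columns is in $S$. If $S$ is $p$-sparse, the bad faces form a $5p$-sparse set.

Call two faces neighbours if they lie in a common cube when all entries of $A$ are one. A face lies in at most three cubes and a cube has at most seven faces, so a face has at most 18 neighbours.

Call the faces $(g,h(a,0))$ *bottom* faces and the faces $(g,h(a,L))$ *top* faces. Let $S^*$ be the union of the connected components of bad faces that contain a bottom face. If $S^*$ contains a top face, put $J_0(S)=[m]$. Otherwise let $J_0(S)$ be the set of ports $i$ for which $S^*$ contains a face $(i,\text{square})$. This definition does not involve $A$.

Let $c\in\mathcal C_A$ vanish on $J_0(S)$. We may assume that $S^*$ contains no top face, since otherwise $c=0$. By (A.1), $c=D\chi$ for some $\chi\in\mathbb F_2^{\mathcal G}$. Let $W$ be the set of cubes that have a face in $S^*$ when all entries of $A$ are one. Define a sum of faces by

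$$x=(\chi,h_0)+d\sum_{(g,\sigma)\in W}\chi_g\,(g,\sigma).$$

Then $dx=d(\chi,h_0)=\iota(c)$. We check that $x$ vanishes on every bad face $\phi$.

- If $\phi\notin S^*$, then $\phi$ is not a bottom face and lies in no cube of $W$. Its coefficient is zero.
- If $\phi\in S^*$, then every cube containing $\phi$ is in $W$. Its coefficient is therefore the same as in $(\chi,h_0)+d(\chi,q)$. This sum equals $(\chi,h_L)+(c,q)$ with deleted pairs omitted. The coefficient is zero, because $\phi$ is not a top face and $c$ vanishes on $J_0(S)$.

Give every column $(\phi,j)$ the value $x_\phi$. The contributions to the auxiliary cells cancel. We obtain a vector that vanishes on $S$ and is mapped to $\iota(c)$ by $H_A$.

To bound $E|J_0(S)|$, define the height of a face as the second coordinate of the midpoint of its grid element. The heights of neighbours differ by at most one. A path of bad faces from bottom to top has at least $L+1$ faces, so one exists with probability $O(m^5)(90p)^{L+1}$.

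A face $(i,\text{square})$ with lower left corner $(a,b)$ survives only if $a\le b+1$. For each $i$ and $b$ there are thus at most $b+2$ such faces. If one is in $S^*$, it starts a self-avoiding path of $b+2$ bad faces. Hence

$$\frac{E|J_0(S)|}m\le O(m^5)(90p)^{m+1}+\sum_{b\ge0}(b+2)(90p)^{b+2}.$$

This tends to zero with $p$, uniformly in $m$, which proves (ii).

**Step 5: part (iii).** We first eliminate the auxiliary cells. Let $\Theta$ be the linear map that fixes each link and sends $\phi_j$ to the sum of those $f_1,\dots,f_j$ that occur in $d\phi$. It sends column $(\phi,j)$ of $H_A$ to zero for $j<w$, and to $d\phi$ for $j=w$. For $y=H_Ax+\iota(e)+\xi$ we therefore have

$$\Theta y=dx'+\iota(e)+\xi',\qquad\xi'=\Theta\xi,$$

for some sum of faces $x'$. Each link is affected by at most 21 cells, and each cell affects at most four links. By (2.1), $\xi'$ is $p'$-sparse with $p'=21p^{1/4}$.

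For a sum of links $z$ and $0\le a<L$, define $\Phi_a(z)\in\mathbb F_2^{\mathcal U}$ by

$$\Phi_a(z)_u=\sum_bz_{(u,h(a,b))}.$$

No link $(u,h(0,b))$ was deleted. The map $\Phi_0d$ sends a face $(g,h(0,b))$ to $Dg$ and every other face to zero. Also $\Phi_0\iota(e)=e$. By (A.1), there is a linear map $\Pi:\mathbb F_2^{\mathcal U}\to\mathbb F_2^m$ that fixes $\mathbb F_2^m$ and maps $\operatorname{im}D$ into $\mathcal C_A$.

Let $\hat\xi$ be a lightest sum of links with $d\hat\xi=d\Theta y$, with ties broken by a fixed rule. Define

$$\Gamma_A(y)=\Pi\Phi_0(\Theta y+\hat\xi).$$

Then $d\hat\xi=d\xi'$, and

$$\Gamma_A(y)+e\in\mathcal C_A+\Pi\Phi_0(\xi'+\hat\xi).\tag{A.2}$$

Call two links adjacent if their images under $d$ share a node. A node lies in at most seven links and a link has at most three nodes, so degrees are at most 18.

Each connected component $z$ of $\xi'+\hat\xi$ satisfies $dz=0$. At least half of its links lie in $\xi'$, since otherwise $\hat\xi+z$ would be lighter than $\hat\xi$. At most $18^{2\ell}$ connected sets of size $\ell$ contain a given link, as one sees by walking around a spanning tree. So a given link lies in a component of size $\ell$ with probability at most

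$$18^{2\ell}\,2^\ell\,(p')^{\ell/2}=\vartheta^\ell,\qquad\vartheta=648\sqrt{p'}.\tag{A.3}$$

Consider a component $z$ of size $\ell<L$. There is $a^*\in\{0,\dots,\ell\}$ for which $z$ contains no link $(u,h(a^*,b))$, so that $\Phi_{a^*}(z)=0$.

For $1\le a<L$, define $\Psi_a\in\mathbb F_2^{\mathcal U}$ as follows. Its coordinate $u$ is the sum over $b$ of the coefficients of $(u,(a,b))$ in $\partial z$, including deleted nodes. A link $(u,\text{vertical edge})$ contributes to this sum twice or not at all. A link $(g,(a,b))$ contributes $Dg$. Hence

$$\Psi_a\equiv\Phi_{a-1}(z)+\Phi_a(z)\pmod{\operatorname{im}D}.$$

Summing over $a$ gives $\Phi_0(z)\equiv\sum_{a=1}^{a^*}\Psi_a\pmod{\operatorname{im}D}$.

Since $dz=0$, the boundary $\partial z$ consists of deleted nodes. The vector $\sum_{a\le a^*}\Psi_a$ is therefore supported on the ports. It is non-zero at port $i$ only if $z$ contains a link incident to a deleted node $(i,(a,b))$ with $b<a\le\ell$. For given $i$ and $\ell$, there are at most $7\ell^2$ such links.

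If some component has size at least $L$, we bound the distance by $m$. Otherwise we apply the preceding paragraph to every component. By (A.2) and (A.3),

$$\frac1mE\operatorname{dist}(\Gamma_A(y)+e,\mathcal C_A)\le O(m^5)\sum_{\ell\ge m}\vartheta^\ell+\sum_{\ell\ge1}7\ell^2\vartheta^\ell.$$

This tends to zero with $p$, uniformly in $m$, $n$ and $A$, which proves (iii). □

## References

[1] U. Adomaityte, A. Toshniwal, G. Sicuro, and L. Zdeborová, *Planted matching problems on random hypergraphs*, arXiv:2209.03423, 2022.

[2] B. Applebaum, Y. Ishai, and E. Kushilevitz, *Cryptography with constant input locality*, J. Cryptology, 22 (2009), pp. 429–469.

[3] M. Bayati, D. Gamarnik, D. Katz, C. Nair, and P. Tetali, *Simple deterministic approximation algorithms for counting matchings*, in Proc. 39th ACM Symp. Theory of Computing, 2007.

[4] A. Blum, M. Furst, M. Kearns, and R. Lipton, *Cryptographic primitives based on hard learning problems*, in Proc. CRYPTO '93, Springer, 1994.

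[5] E. Dennis, A. Kitaev, A. Landahl, and J. Preskill, *Topological quantum memory*, J. Math. Phys., 43 (2002), pp. 4452–4505.

[6] K. Gilholm and D. Salmond, *Spatial distribution model for tracking extended objects*, IEE Proc. Radar, Sonar and Navigation, 152 (2005), pp. 364–371.

[7] K. Granström, C. Lundquist, and U. Orguner, *Extended target tracking using a Gaussian-mixture PHD filter*, IEEE Trans. Aerospace and Electronic Systems, 48 (2012), pp. 3268–3286.

[8] M. Jerrum and A. Sinclair, *Approximating the permanent*, SIAM J. Comput., 18 (1989), pp. 1149–1178.

[9] R. M. Karp, *Reducibility among combinatorial problems*, in Complexity of Computer Computations, Plenum, 1972, pp. 85–103.

[10] A. B. Khesin, J. Z. Lu, A. Poremba, A. Ramkumar, and V. Vaikuntanathan, *Average-case complexity of quantum stabilizer decoding*, arXiv:2509.20697, 2025.

[11] A. A. Kovalev and L. P. Pryadko, *Fault tolerance of quantum low-density parity check codes with sublinear distance scaling*, Phys. Rev. A, 87 (2013), 020304.

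[12] J. Łodyga, P. Mazurek, A. Grudka, and M. Horodecki, *Simple scheme for encoding and decoding a qubit in unknown state for various topological codes*, Sci. Rep., 5 (2015), 8975.

[13] R. Mahler, *Multitarget Bayes filtering via first-order multitarget moments*, IEEE Trans. Aerospace and Electronic Systems, 39 (2003), pp. 1152–1178.

[14] R. Mahler, *PHD filters for nonstandard targets, I: Extended targets*, in Proc. 12th Int. Conf. Information Fusion, 2009.

[15] S. Oh, S. Russell, and S. Sastry, *Markov chain Monte Carlo data association for multi-target tracking*, IEEE Trans. Automatic Control, 54 (2009), pp. 481–497.

[16] R. Raussendorf, J. Harrington, and K. Goyal, *A fault-tolerant one-way quantum computer*, Ann. Physics, 321 (2006), pp. 2242–2270.

[17] S. S. Singh, B.-N. Vo, A. Baddeley, and S. Zuyev, *Filters for spatial point processes*, Tech. Report CUED/F-INFENG/TR-591, University of Cambridge, 2007, revised 2009.

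[18] R. Song, Y. Yin, and J. Zhao, *Counting hypergraph matchings up to uniqueness threshold*, Inform. and Comput., 266 (2019), pp. 75–96.

[19] L. Villani and D. Yang, *Planted matchings in random hypergraphs*, arXiv:2612.05323, 2026.
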